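# FULLY DEVELOPED TREES ON INCOMPLETE DATA

Claude

*Autonomous unpublished manuscript*

## From polynomial to superpolynomial size

# ABSTRACT

A decision tree grown on $N$ complete samples has at most $N$ leaves. One of the classical treatments of missing values, which sends a sample to both children whenever its split variable is unknown, removes this guarantee. This work determines how large fully developed trees then become, for $p$ independent inputs whose values are each missing with probability $\varepsilon$. The answer depends on the ratio $c$ of $p$ to $\ln N/\ln(1/\varepsilon)$.

The first part covers all splitting rules at once. For $c<1$, the smallest fully developed tree has $N^{(1-c+o(1))p}$ leaves, which is superpolynomial as soon as $p\to\infty$. For $c>1$, its size falls back to a power of $N$, which we compute exactly. We also determine the size of the largest tree.

The second part shows that randomization moves the transition. Totally randomized trees have superpolynomial mean size for $c<2$ and polynomial mean size for $c>2$, with an explicit exponent that stays bounded up to the critical point. With $K$ random candidate splits per node, the lowest critical value that any selection rule can achieve is $2^{1/K}$.

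# 1 INTRODUCTION

Clinical records, surveys and sensor logs are rarely complete. Decision trees are popular for such data partly because they can be grown without imputation. When a node tests a variable that is unknown for some sample, that sample can simply follow both branches with a reduced weight.

Louppe [2014] lists this device among the ways in which random forests handle missing data (his Section 4.4.4). His next chapter derives the best, worst and average costs of growing fully developed trees. Every recurrence in that analysis assumes that a split *partitions* the node samples, which is no longer true once some of them are copied. This raises three questions:

(a) How small can a fully developed tree be on incomplete data, if the splits are chosen as well as possible?

(b) How large can it be?

(c) Where do the trees of a randomized forest fall between these extremes?

A first guess is that a median split passes a fraction $(1+\varepsilon)/2$ of the samples to each child, so that the size is $N^\alpha$ with $\alpha=\ln 2/\ln\frac{2}{1+\varepsilon}$. This overlooks the fact that a missing value stays missing. Each split on a variable increases the share of node samples that lack it, and so makes the next split on that variable less effective. We will see that the guess is correct only for well-chosen splits and sufficiently many variables.

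## 1.1 Outline and contributions

Section 2 defines the model and reviews earlier work. Section 3 answers (a) and (b), Section 4 answers (c), and Section 5 gives examples. Table 1.1 collects the main results in terms of

$$c=\lim_{N\to\infty} \frac{p\ln(1/\varepsilon)}{\ln N}.$$

| | $0\le c<1$ | $1<c<2$ | $c>2$ |
|---|---|---|---|
| *Best case* | $\sim(1-c)p$ | $\alpha_{\min}(c)$ | $\alpha_{\min}(c)$ |
| *Worst case* | $\sim(1-c/2)p$ | $\sim p/(2c)$ | $\sim p/(2c)$ |
| *Average case* | $\Theta(p)$ | $\Theta(p)$ | $\bar\alpha(c)$ |

Table 1.1: The exponent $\ln(\text{number of leaves})/\ln N$. The average case is the mean size of a totally randomized tree. The finite constants $\alpha_{\min}(c)$ and $\bar\alpha(c)$ are given in Theorems 3.2 and 4.3.

# 2 BACKGROUND

> **Outline.** Section 2.1 defines fully developed trees on incomplete data. Section 2.2 relates them to earlier work. Section 2.3 introduces the random model and the two properties of it that the proofs use.

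## 2.1 Trees on incomplete data

Input values belong to $[0,1]\cup\{*\}$, where $*$ denotes a missing value. A split $(j,v)$ sends a sample to the left if $x_j\le v$, to the right if $x_j>v$, and to both sides if $x_j=*$. Each node has a *cell*, which is the box cut out of $[0,1]^p$ by the splits above it.

**Definition 2.1.** *A sample is* compatible *with a box $I_1\times\dots\times I_p$ if $x_j\in I_j\cup\{*\}$ for all $j$.*

The samples of a node are thus those compatible with its cell.

**Definition 2.2.** *A split $(j,v)$ is* valid *at a node if the node samples have observed values of $X_j$ on both sides of $v$. The variable $X_j$ is then* splittable. *A node is* terminal *if all its outputs are equal or if it has no valid split. A tree is* fully developed *if its splits are valid and its leaves are exactly its terminal nodes.*

These are stopping criteria (a) and (b) of Louppe [2014, Section 3.5]. Sample weights may influence which split is chosen, but they do not enter the definition. The *size* of a tree is its number of leaves. We write $S_{\min}$ and $S_{\max}$ for the smallest and largest sizes of a fully developed tree, with $S_{\min}=1$ on an empty set of samples.

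**Lemma 2.1.** *Consider $n\ge1$ samples, of which $m_j$ observe $X_j$.*

*(a) $S_{\max}\le 2^{n-1}$ and $S_{\max}\le\prod_j\max(1,m_j)$.*

*(b) If the cube is divided into boxes $B$ by a grid, then $S_{\min}\le\sum_B S_{\min}(B)$, where $S_{\min}(B)$ refers to the samples compatible with $B$.*

*Proof.* Each child of a valid split on $X_j$ loses at least one sample. The split also divides $m_j$ into two positive parts and increases no other $m_i$. Part (a) follows by induction.

For (b), it suffices to treat a single cut. If the set of samples is terminal, then $S_{\min}=1$. If it is not and the cut is valid, the cut can be used at the root. If the cut is not valid, one side receives all the samples. □

## 2.2 Previous work

**Friedman [1977], Quinlan [1993]:** Sending incomplete samples down several branches goes back to Friedman, and its weighted form is part of C4.5. Later studies, such as Josse et al. [2024], compare treatments of missing values by their predictive performance.

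**Flajolet and Puech [1986]:** Their analysis of partial match retrieval counts the nodes that one incomplete *query* visits in a random tree built on complete data. Here the incomplete records also drive the construction, so the size of the tree is itself unknown.

**Paterson and Yao [1992], Dumitrescu et al. [2004]:** An incomplete sample is an axis-parallel flat, and our trees resemble binary space partitions of such flats. These works are the closest to ours. In fixed dimension $p$, the second proves that $N$ axis-parallel rectangles of dimension $k$ admit a partition of size $O(N^{p/(p-k)})$. Grid arguments like those of Section 3 are familiar in that literature. Its bounds concern worst-case inputs in fixed dimension, and do not describe the transitions of Table 1.1.

**Janson and Neininger [2008]:** They study the size of random fragmentation trees in which every piece splits according to the same law. In our setting, that law depends on the whole shape of the cell. The first-moment formula (4.2) is the standard many-to-one identity for branching processes.

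**Louppe [2014], Hocking [2024]:** These works analyze the cost of recursive splitting on complete data. We borrow from the former the division into best, worst and average cases.

We know of no earlier analysis of the size of the trees in Definition 2.2.

## 2.3 Random learning sets

We make the following assumptions.

- The $N$ samples are independent copies of $(X,Y)$, with $X$ uniform on $[0,1]^p$.
- The output is noisy. There are a set $A$ and a constant $\rho>0$ such that $\rho\le P(Y\in A\mid X)\le1-\rho$.
- Each input value is then erased independently, with a fixed probability $\varepsilon\in(0,1)$.
- With $\lambda=\ln(1/\varepsilon)$, we have $p\lambda/\ln N\to c\in[0,\infty)$. Equivalently, $\varepsilon^p=N^{-c+o(1)}$.

The second assumption covers classification with label noise, as well as a bounded regression function with Gaussian noise. A fixed $p$ corresponds to $c=0$. Since $S_{\min}$ and $S_{\max}$ depend on the observed values only through their ranks, Section 3 applies to any independent continuous inputs.

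All asymptotic statements hold with probability tending to one over the learning set. Observed values are almost surely distinct, and we assume that they are.

Let $w(\ell)=\varepsilon+(1-\varepsilon)\ell$. A sample is compatible with a box $B$ of side lengths $\ell_1,\dots,\ell_p$ with probability

$$\mu(B)=\prod_{j=1}^p w(\ell_j),$$

which we call the *mass* of $B$. More generally, a *window* is a product of $p$ sets, each being a possibly empty interval with or without the symbol $*$. Let $\pi(W)$ be the probability that a sample falls in the window $W$, and set $R=\ln^3N$.

**Lemma 2.2.** *Every window $W$ holds at most $2N\pi(W)+R$ samples. Every window with $N\pi(W)\ge R$ holds two samples with different outputs.*

*Proof.* There are $\exp(O(\ln^2N))$ windows whose endpoints are multiples of $N^{-2}$. Let one of them hold $n$ samples. Since $\mathbb E\,2^n\le e^{N\pi}$, we have $P(n\ge2N\pi+R/2)\le2^{-R/2}$. If $N\pi\ge R/2$, the window lacks an output in $A$, or one outside $A$, with probability at most $2e^{-\rho R/2}$. A union bound covers all these windows.

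Any other window lies between two of them whose probabilities differ from its own by at most $2p/N^2$. □

We will mostly apply this as follows. Let $I$ be a subinterval of the $j$-th side of the cell of a node, and suppose that

$$N(1-\varepsilon)\,|I|\prod_{i\ne j}w(\ell_i)\ge R. \tag{2.1}$$

Then two node samples with different outputs have their values of $X_j$ in $I$. In particular, $X_j$ is splittable and the node is not terminal. The product in (2.1) is at least $\varepsilon^{p-1}$, and is also at least the mass of the cell.

**Lemma 2.3.** *For every $\eta>0$, there is a constant $k$ such that every box of mass at most $N^{-1-\eta}$ is compatible with fewer than $k$ samples.*

*Proof.* Enlarge the box until its endpoints are multiples of $1/g$. This multiplies its mass by at most $(1+2/(g\varepsilon))^p$, which is at most $N^{\eta/2}$ for a large enough constant $g$. There are at most $(g+1)^{2p}=N^{O(1)}$ enlarged boxes. Each is compatible with $k$ or more samples with probability at most $N^{-\eta k/2}$. A union bound concludes for large $k$. □

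Let $r_j(t)$ be the difference between the largest and smallest observed values of $X_j$ at node $t$, or $0$ if $X_j$ is not splittable. The samples of $t$ are compatible with a box of side lengths $r_j(t)$. Lemma 2.3 therefore gives

$$t\text{ has at least }k\text{ samples}\quad\Longrightarrow\quad\prod_j w(r_j(t))>N^{-1-\eta}. \tag{2.2}$$

# 3 BEST AND WORST CASES

> **Outline.** Section 3.1 determines the size of the smallest fully developed tree, and Section 3.2 that of the largest. These bounds apply to every splitting rule, including those of CART and Random Forests.

## 3.1 Best case

**Theorem 3.1.** *If $c<1$, then $S_{\min}=N^{(1-c+o(1))p}$.*

*Proof.* Condition (2.1) fails for every side of every leaf. Hence all these sides satisfy

$$\ell_j<\frac{R}{N(1-\varepsilon)\varepsilon^{p-1}}=N^{-(1-c)+o(1)}.$$

The leaves tile the unit cube, which gives the lower bound.

Conversely, cut each axis into $b=\lceil N\varepsilon^{p-1}\rceil=N^{1-c+o(1)}$ equal parts. A sample is compatible with a given grid box and observes $X_j$ with probability at most $b^{-1}(\varepsilon+1/b)^{p-1}\le2/N$. By Lemma 2.2, $m_j\le R+4$ in every grid box. Lemma 2.1 then gives $S_{\min}\le(b(R+4))^p$. □

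For $0<c<1$, the theorem reads $\ln S_{\min}\sim c(1-c)\ln^2N/\lambda$. The smallest tree is therefore largest at $c=1/2$. Past that point, adding variables makes it smaller, even if they are independent of the output.

To describe the regime $c>1$, let $z_b=-\ln w(1/b)$ for $b=1,2,\dots$. This sequence increases from $0$ to $\lambda$. Let $F$ be the function on $[0,\lambda)$ that satisfies $F(z_b)=\ln b$ and is linear between consecutive $z_b$.

**Theorem 3.2.** *If $c>1$, then $S_{\min}=N^{\alpha_{\min}(c)+o(1)}$, where*

$$\alpha_{\min}(c)=\frac{F(z)}{z},\qquad z=\frac{\lambda}{c}.$$

*Proof.* Note that $\ln N=pz+o(p)$. The function $F$ interpolates $x\mapsto\ln\frac{1-\varepsilon}{e^{-x}-\varepsilon}$, whose derivative $1/(1-\varepsilon e^x)$ is increasing and larger than $1$. Thus $F$ is convex and has a supporting line at $z$ with some slope $\theta>1$.

*Lower bound.* Define

$$H(\ell)=\inf\sum_i w(a_i)^\theta,$$

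where the infimum is over all finite decompositions $\ell=\sum_ia_i$ into positive lengths. Then $H(\ell)\le w(\ell)^\theta$, and concatenating decompositions shows that $H(\ell+\ell')\le H(\ell)+H(\ell')$. The value of $\prod_jH(\ell_j)$ at a node is therefore at most the sum of its values at the two children. By induction,

$$\sum_{\text{leaves }B}\mu(B)^\theta\ge H(1)^p. \tag{3.1}$$

Since $w^\theta$ is convex, a decomposition into $b$ parts is cheapest when the parts are equal. It follows that

$$H(1)=\inf_b e^{F(z_b)-\theta z_b}\ge e^{F(z)-\theta z}.$$

A sample compatible with a leaf either observes nothing or observes some $X_j$. As (2.1) fails for every side of the leaf, its mass is at most $\varepsilon^p+pR/N\le(1+pR)/N$. Substituting in (3.1) gives

$$\ln S_{\min}\ge\theta\ln N+p(F(z)-\theta z)-O(\ln\ln N)=pF(z)+o(p).$$

*Upper bound.* Fix $z'\in(z,\lambda)$ and write $z'=(1-s)z_b+sz_{b+1}$ with $s\in[0,1]$. Cut $\lfloor sp\rfloor$ axes into $b+1$ equal parts and the others into $b$ equal parts. This gives $e^{pF(z')+O(1)}$ boxes of mass $e^{-pz'+O(1)}$, and this mass is at most $N^{-1-\eta}$ for some $\eta>0$. Lemmas 2.1 and 2.3 give $S_{\min}\le2^ke^{pF(z')+O(1)}$. Finally, let $z'$ decrease to $z$. □

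The exponent $\alpha_{\min}(c)$ is nonincreasing, and tends to infinity as $c$ decreases to $1$. It equals the first guess $\ln2/\ln\frac2{1+\varepsilon}$ exactly when $c\ge\lambda/z_2$. In particular, it always exceeds $1$.

## 3.2 Worst case

**Theorem 3.3.** *For every $c\ge0$,*

$$\ln S_{\max}=\sum_{i=0}^{p-1}\max(0,\ln N-i\lambda)+O(p\ln\ln N).$$

*Hence $S_{\max}=N^{(1-c/2+o(1))p}$ if $c\le1$, and $S_{\max}=N^{(1/(2c)+o(1))p}$ if $c\ge1$.*

*Proof. Lower bound.* Let $b_i=\max(1,\lfloor N(1-\varepsilon)\varepsilon^{i-1}/R\rfloor)$. Cut $X_1$ into $b_1$ equal parts, then cut each part along $X_2$ into $b_2$ equal parts, and so on. When $X_i$ is being cut, the later variables are untouched, so the product in (2.1) is at least $\varepsilon^{i-1}$. Each of the $b_i$ intervals therefore satisfies (2.1). All these splits are valid and occur at nodes that are not terminal. Completing the tree in any way gives at least $\prod_ib_i$ leaves.

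*Upper bound.* Move each threshold down to the largest observed value that its node sends to the left. This changes no set of node samples. Cells are then products of nonempty intervals $(a,b]$, and every threshold is the value of a node sample.

Fix a leaf, and call a variable *thin* once its side is shorter than $1/p$. Record the following:

1. the thin variables $j_1,\dots,j_m$, in the order in which they became thin along the branch;
2. for each other variable, a multiple of $1/p$ that lies in the corresponding side of the leaf;
3. for each $j_i$, an interval $J_i$ of length at most $2/p$, with endpoints multiples of $1/p$, that contains its side just after it became thin;
4. for each $j_i$, the last threshold on that variable, and the side of it on which the leaf lies.

The thresholds in item 4 are endpoints of the sides of the leaf. Two leaves with the same record would therefore overlap in every coordinate, so the record determines the leaf.

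Apart from the thresholds, there are $(p+1)^{O(p)}$ choices. The last split on $j_i$ occurs when $j_1,\dots,j_{i-1}$ are already thin. Its threshold is thus the value of a sample compatible with $J_1,\dots,J_{i-1}$. By Lemma 2.2, the number of such samples is at most

$$2N(\varepsilon+2/p)^{i-1}+R\le2e^{2/\varepsilon}N\varepsilon^{i-1}+R.$$

Multiplying these bounds over $i\le p$ gives the result. □

# 4 AVERAGE CASE

> **Outline.** We now turn to extremely randomized trees. Section 4.1 locates the transition for any fixed number $K$ of candidate splits. Section 4.2 computes the exponent of totally randomized trees above the transition.

We use the splitting procedure of Geurts et al. [2006], applied to the observed values.

**Algorithm 4.1.** *Split a node $t$ that is not terminal.*

1. Draw $K$ distinct splittable variables uniformly at random, or all of them if there are fewer than $K$.
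2. For each drawn variable $X_j$, draw $U$ uniformly in $[0,1]$. Place a candidate threshold at distance $Ur_j(t)$ above its smallest observed value.
3. Select one of the candidates.

The *selection rule* in step 3 may be any function of the learning set, the branch and the candidates. Maximizing the impurity decrease is one such rule. Another is to maximize the *margin* $\min(U,1-U)\,r_j(t)$. For $K=1$ there is nothing to select, and the trees are *totally randomized*.

We write $\bar S$ for the expected size given the learning set. This is the mean size of a tree in a large forest.

## 4.1 The critical dimension

**Theorem 4.1.** *Fix $K\ge1$ and $c>0$, and let $c_-=2^{1/K}$ and $c_+=1/(1-2^{-1/K})$.*

*(a) If $c<c_-$, then $\bar S=N^{\Theta(p)}$ for every selection rule.*

*(b) If $c<c_+$, then $\bar S=N^{\Theta(p)}$ for some selection rule.*

*(c) If $c>c_-$, then $\bar S=N^{O(1)}$ for the largest-margin rule.*

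*(d) If $c>c_+$, then $\bar S=N^{O(1)}$ for every selection rule.*

*In (a) and (b), a single tree has size $N^{\Theta(p)}$ with probability bounded away from zero. For totally randomized trees, $c_-=c_+=2$.*

The reason is that about $N\varepsilon^{|T|}$ samples lack all the variables in a given set $T$. Splits on $T$ copy all of these samples. They are numerous as long as $|T|<p/c$, and their copies multiply exponentially if more than half of the splits fall in $T$.

*Proof of (a) and (b).* The upper bound is Theorem 3.3. For the lower bound, choose $u<\min(1,1/c)$ such that $u^K>1/2$ in case (a), and $1-(1-u)^K>1/2$ in case (b). Fix a set $T$ of $\lfloor up\rfloor$ variables and a small $\delta>0$. Put

$$\gamma=\frac{1-cu}{2},\qquad h=\left\lfloor\frac{\gamma\ln N}{\ln(2/\delta)}\right\rfloor,\qquad D=\lfloor\delta ph\rfloor.$$

Call a candidate *tame* if its variable belongs to $T$, that variable has been used fewer than $h$ times on the branch, and $\delta\le U\le1-\delta$. Call a node tame if all the splits above it are tame.

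We claim that all sides of a tame node are at least $N^{-\gamma}$. Suppose this holds at some tame node. Its mass is at least $\varepsilon^{|T|}=N^{-cu+o(1)}$, so each quarter of each side satisfies (2.1). The node is then not terminal, every variable is splittable, and $r_j\ge\ell_j/2$. A tame split thus leaves each child a fraction at least $\delta/2$ of the side. Since no variable is used more than $h$ times and $(\delta/2)^h\ge N^{-\gamma}$, the claim follows by induction.

At a tame node of depth less than $D$, fewer than $\delta p$ variables have been used $h$ times. Given the previous candidates, each candidate is therefore tame with probability at least

$$(u-\delta)(1-2\delta)-o(1)\ge u-3\delta.$$

In case (a), the selected split is tame whenever all candidates are. In case (b), we use a rule that selects a tame candidate whenever there is one. For small $\delta$, the selected split is in both cases tame with probability at least some constant $q>1/2$.

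The number of tame nodes at depth $D$ therefore dominates generation $D$ of a Galton–Watson process with two children with probability $q$, and none otherwise. That generation has mean $(2q)^D=N^{\Theta(p)}$ and second moment $O((2q)^{2D})$. By the Paley–Zygmund inequality, it exceeds half its mean with probability bounded away from zero. □

*Proof of (c) and (d).* Choose $u\in(1/c,1)$ such that $u^K<1/2$ in case (c), and $1-(1-u)^K<1/2$ in case (d). Since $uc>1$, we have $w(\delta)^{up}\le N^{-1-\eta}$ for small enough $\delta,\eta>0$. Let $k$ be given by Lemma 2.3.

Call an internal node *heavy* if it has at least $k$ samples. Ancestors of heavy nodes are heavy, so Lemma 2.1(a) gives

$$\text{size}\le2^k(1+\text{number of heavy nodes}). \tag{4.1}$$

By (2.2), a heavy node has more than $(1-u)p$ variables with $r_j\ge\delta$, and all of them are splittable. Given the previous candidates, each candidate therefore has margin at least $\delta^2$ with probability at least

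$$(1-u)(1-2\delta)-o(1)\ge1-u-2\delta.$$

In case (c), the selected margin is below $\delta^2$ only if all the margins are. In case (d), it is below $\delta^2$ only if at least one margin is. For small $\delta$, this event has probability at most some constant $q<1/2$ in both cases.

Let $\Phi(t)=\exp(\theta\sum_jr_j(t))$. No range increases from a node to its children, and the range of the split variable decreases by at least the margin. At a heavy node, we thus have

$$\mathbb E\{\Phi(t_L)+\Phi(t_R)\}\le\beta\,\Phi(t),\qquad\beta=2q+2e^{-\theta\delta^2}.$$

Choose the constant $\theta$ so that $\beta<1$. Since $1\le\Phi\le e^{\theta p}$, the expected number of heavy nodes at depth $d$ is at most $\beta^de^{\theta p}$. Summing over $d$ and using (4.1) gives $\bar S=O(e^{\theta p})=N^{O(1)}$. □

## 4.2 The exponent of totally randomized trees

For $\tau\ge0$, let $V_\tau$ be the product of a Poisson$(2\tau)$ number of independent uniform variables on $[0,1]$. For $z\ge0$, define

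$$m(\tau,\theta)=e^\tau\,\mathbb E\{w(V_\tau)^\theta\},\qquad\psi(\tau,z)=\inf_{\theta\ge0}\{\theta z+\ln m(\tau,\theta)\},\qquad\Psi(z)=\sup_{\tau\ge0}\psi(\tau,z).$$

The function $\psi$ is concave in $z$. Since $m(\tau,0)=e^\tau$ and $P(V_\tau=1)=e^{-2\tau}$, it satisfies $-\tau\le\psi\le\tau$.

**Lemma 4.2.** *There is a constant $C$, depending only on $\varepsilon$, such that*

$$\psi(\tau,z)\le z+C-\tau(1-2z/\lambda).$$

*Moreover, $\Psi$ is finite and continuous on $(0,\lambda/2)$.*

*Proof.* Take $\theta=\lceil2\tau/\lambda\rceil$ and let $G$ be binomial with parameters $\theta$ and $1-\varepsilon$. We have $\mathbb E V_\tau^i=\exp(2\tau/(i+1)-2\tau)$. Expanding $w^\theta$ therefore gives

$$m(\tau,\theta)=e^{-\tau}\,\mathbb E\,e^{2\tau/(1+G)}\le e^{-\tau}\,\mathbb E\,e^{\lambda\theta/(1+G)}.$$

The Chernoff rate of the event $G\le\delta\theta$ tends to $\lambda$ as $\delta\to0$. We can thus fix $\delta>0$ such that $P(G\le\delta\theta)\le e^{-\lambda\theta/2}$ for all $\theta$. The events $G=0$, $1\le G\le\delta\theta$ and $G>\delta\theta$ contribute at most $1$, $1$ and $e^{\lambda/\delta}$ to the last expectation. The inequality follows with $C=\ln(2+e^{\lambda/\delta})$.

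Since $\psi(0,z)=0$, the inequality lets us restrict the supremum to a bounded interval $\tau\le\tau_0$, locally uniformly in $z<\lambda/2$. For $z'>z$, monotonicity and concavity give $0\le\psi(\tau,z')-\psi(\tau,z)\le2\tau_0(z'-z)/z$. This proves continuity. □

**Theorem 4.3.** *For totally randomized trees and $c>2$, we have $\bar S=N^{\bar\alpha(c)+o(1)}$, where*

$$\bar\alpha(c)=\frac{\Psi(z)}{z},\qquad z=\frac\lambda c.$$

*Proof.* We compare the tree with a fragmentation of the cube that ignores the data. Each box carries $p$ independent exponential clocks of rate $1$. When the first of them rings, the box is cut at a uniform relative position $U$ along the corresponding side.

A given sequence of $d$ variables and $d$ left or right turns describes a box present at time $\tau$ with probability $e^{-p\tau}\tau^d/d!$. Summing over the $2^d$ sequences of turns gives $e^{p\tau}\cdot e^{-2p\tau}(2\tau)^d/d!$. For any nonnegative function $f$ of the side lengths, it follows that

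$$\mathbb E\sum_{B\text{ present at time }\tau}f(B)=e^{p\tau}\,\mathbb E f(V^1_\tau,\dots,V^p_\tau), \tag{4.2}$$

where the $V^j_\tau$ are independent copies of $V_\tau$. The identity also holds jointly with the depth of $B$, which corresponds on the right to the total number of uniform factors.

*The coupling.* Attach the root of the tree to the cube. Suppose that the box attached to a node $t$ is cut on $X_j$ at relative position $U$, and that $t$ is not terminal. If $X_j$ is splittable at $t$, split $t$ with the same $j$ and $U$, and attach its children to the two new boxes. Otherwise, attach $t$ to the left box and continue.

This generates a totally randomized tree. By induction, $r_j(t)$ never exceeds the $j$-th side of the box attached to $t$.

*Upper bound.* Fix $z'\in(z,\lambda/2)$, and choose $\eta>0$ such that $N^{-1-\eta}\ge e^{-pz'}$ for large $N$. Define heavy nodes with the corresponding $k$. Map each heavy node to the box whose cut splits it. This map is injective, and by (2.2) the box has mass at least $e^{-pz'}$.

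Boxes are cut at rate $p$. By (4.2) and Markov's inequality, the expected number of heavy nodes is at most

$$p\int_0^\infty e^{p\tau}P\Big(\prod_jw(V^j_\tau)\ge e^{-pz'}\Big)d\tau\;\le\; p\int_0^\infty e^{p\psi(\tau,z')}d\tau\;\le\; p\,e^{(p-1)\Psi(z')}\int_0^\infty e^{\psi(\tau,z')}d\tau.$$

The last integral is finite by Lemma 4.2. Applying (4.1) and letting $z'$ decrease to $z$ gives $\ln\bar S\le p\Psi(z)+o(p)$.

*Lower bound.* Fix $\tau>0$ and $z'\in(0,z)$. Put $\gamma=(1-z'/z)/3$, so that $Ne^{-pz'}=N^{3\gamma+o(1)}$. Call a box *regular* if its mass is at least $e^{-pz'}$, its sides are at least $N^{-\gamma}$, and its depth is at most $\ln^2N$. Ancestors of regular boxes are regular.

We claim that each regular box of depth $d$ is attached to a node of depth $d$, whose cell has all its endpoints within $dN^{-2\gamma}$ of those of the box. Suppose this holds for some regular box. Since $pdN^{-2\gamma}\to0$, the cell has mass at least $e^{-pz'}/2$. Its sides are at least $N^{-\gamma}/2$, and all their subintervals of length $N^{-2\gamma}$ satisfy (2.1). The node is thus not terminal, every variable is splittable, and the extreme observed values are within $N^{-2\gamma}$ of the ends of each side. The threshold therefore lies within $(d+1)N^{-2\gamma}$ of the cut, and the claim follows by induction.

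Consequently, the size of the tree is at least the number of regular boxes present at time $\tau$. We count these with (4.2). Let

$$Q=P\Big(\prod_jw(V^j_\tau)\ge e^{-pz'}\Big)\ge e^{-2p\tau}=N^{-O(1)}.$$

Cramér's theorem for sums of bounded independent variables [Dembo and Zeitouni, 1998] gives $e^{p\tau}Q=e^{p\psi(\tau,z')+o(p)}$.

It remains to impose the two other conditions. Since $\mathbb EV_\tau^{-1/2}=e^{2\tau}$, all sides are at least $N^{-\gamma}$ with probability at least $1-pe^{2\tau}N^{-\gamma/2}=1-o(1)$. This event and the event defining $Q$ are both increasing in the independent variables $V^j_\tau$. By Harris's inequality, their intersection has probability at least $(1-o(1))Q$. Finally, the depth is Poisson$(2p\tau)$, and exceeds $\ln^2N$ with probability $e^{-\Omega(\ln^2N)}=o(Q)$.

Thus $\ln\bar S\ge p\psi(\tau,z')+o(p)$. Let $z'$ increase to $z$, and take the supremum over $\tau$. □

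**Proposition 4.4.** *Let $\alpha_\infty>1$ be the positive solution of*

$$2(1-\varepsilon^{\alpha+1})=(1-\varepsilon)(\alpha+1).$$

*For $c>2$, we have $\alpha_\infty\le\bar\alpha(c)\le1+Cc/\lambda$. Moreover, $\bar\alpha(c)\to\alpha_\infty$ as $c\to\infty$.*

*Proof.* The upper bound follows from Lemma 4.2.

Let $g(\theta)=2\,\mathbb Ew(U)^\theta-1$. This function is convex and strictly decreasing, equals $\varepsilon$ at $1$, and vanishes at $\alpha_\infty$. The identity $w(ab)-w(a)w(b)=\varepsilon(1-\varepsilon)(1-a)(1-b)$ gives $m(\tau,\theta)\ge e^{\tau g(\theta)}$. For $\tau=-z/g'(\alpha_\infty)$, convexity gives $\theta z+\tau g(\theta)\ge\alpha_\infty z$ for all $\theta$. Hence $\Psi(z)\ge\alpha_\infty z$.

For the limit, fix $\theta>\alpha_\infty$. Since $m(\tau,\theta)=1+\tau g(\theta)+O(\tau^2)$, we have $\psi(\tau,z)\le\theta z$ on some interval $[0,\tau_1]$. For $z\le\lambda/4$, Lemma 4.2 gives $\psi\le0$ beyond some fixed $\tau_2$. On $[\tau_1,\tau_2]$, Dini's theorem shows that $m(\tau,\theta')$ decreases uniformly to $e^{-\tau}$ as $\theta'\to\infty$. For a large fixed $\theta'$, we thus have $\psi\le\theta'z-\tau_1/2$ there, which is negative for small $z$. Hence $\Psi(z)\le\theta z$ for small $z$. □

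The two transitions are therefore of different kinds. The exponent of the smallest tree diverges as $c$ decreases to $1$. That of totally randomized trees stays bounded as $c$ decreases to $2$, and then jumps to order $p$.

# 5 ILLUSTRATION

> **Outline.** Section 5.1 shows the effect at ordinary sample sizes. Section 5.2 treats structured patterns of missing values.

## 5.1 A small regression problem

Suppose that all outputs are distinct, and let $M_j$ be the number of samples that observe $X_j$ and nothing else. Choosing one such sample for each $j$ defines a point of the cube, and the leaf containing that point holds all the chosen samples. Two different choices cannot share a leaf, since that leaf would not be terminal. Every fully developed tree thus has at least $\prod_jM_j$ leaves.

For $N=10^5$, $p=5$ and $\varepsilon=0.2$, each $M_j$ has mean $128$. The bound is then about $3\times10^{10}$ leaves per tree.

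For the same $\varepsilon$, Theorem 3.2 gives $\alpha_{\min}=2$ at $c\approx1.16$, and $\alpha_{\min}\approx1.36$ for all $c\ge3.16$. Proposition 4.4 gives $\alpha_\infty\approx1.45$.

## 5.2 Structured patterns

Now fix $p$, and draw the set of observed variables of each sample from any fixed distribution, independently of $(X,Y)$. Let $\mathcal O$ be the family of nonempty sets that have positive probability.

**Proposition 5.1.** *We have $S_{\min}=N^{\sigma+o(1)}$, where $\sigma$ is the fractional transversal number*

$$\sigma=\min\Big\{\sum_ja_j\;:\;a_j\ge0,\ \ \sum_{j\in O}a_j\ge1\text{ for all }O\in\mathcal O\Big\}.$$

*Proof.* The proof of Lemma 2.2 applies unchanged. A sample observes exactly $O$ and is compatible with a given box with probability $P(O)\prod_{j\in O}\ell_j$. At a leaf, this must be less than $R/N$. The numbers $-\ln\ell_j/\ln N$ thus satisfy the constraints up to a factor $1-o(1)$, and every leaf has volume at most $N^{-\sigma+o(1)}$.

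Conversely, take an optimal $a$ and cut axis $j$ into $\lceil N^{a_j}\rceil$ equal parts. By Lemma 2.2, $m_j=O(R)$ in every grid box. Lemma 2.1 concludes. □

For example, $\sigma=p/(p-k)$ when each sample lacks $k<p$ variables chosen uniformly at random. This agrees with the upper bound of Dumitrescu et al. [2004]. Pooling $s$ sources that measure disjoint sets of variables gives $\sigma=s$.

# 6 CONCLUSIONS

Sending missing values down both branches and developing trees fully are each harmless for the size of a tree, but their combination is costly. With independent erasures, every fully developed tree is superlinear in the regimes of Table 1.1. When $p\to\infty$, polynomial size is impossible for $c<1$ and possible for $c>1$. Totally randomized trees need twice as many variables to achieve it.

This has a consequence for feature subsampling, which Louppe [2014, Chapter 8] uses to reduce the memory taken by the data. Subsampling lowers $c$, and can therefore take the trees themselves from polynomial to superpolynomial size. Ternary splits avoid the problem because they partition the samples. A minimum weight per leaf, of the kind used in C4.5, also keeps the size linear, but our lower bounds show that the resulting trees cannot be fully developed.

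Several questions remain open. We have not determined the constant in the exponent $\Theta(p)$ of the average case, the best case at $c=1$, or the average case at $c=2$. For $c>1$, trees with impurity-maximizing thresholds are only placed between the bounds of Section 3. The analysis also assumes independent inputs.
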